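\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dchi}{d_{\chi^2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poisson}

\title{A Short Proof of Near-Optimal Degree Testing for Bayes Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Bhattacharyya, Canonne and Yang proved that $\tilde\Theta(2^{n/2}/\eps^2)$ samples are necessary and sufficient to test whether a distribution over $\{0,1\}^n$ is a Bayes net of small in-degree. We give a short, self-contained proof of their theorem. We fit the ordinary add-one estimator, and test against it after passing the samples through an explicit random filter. The learning analysis, which makes up most of the original proof, then reduces to two uses of one binomial identity. The cost of learning also drops, from $O(2^d n^2 d\log n/\eps^2)$ to $O(2^d n/\eps^2)$ samples.
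\end{abstract}

\section{Introduction}

A \emph{Bayes net} describes a distribution by saying how each variable depends on a few others. Given a directed acyclic graph (DAG) $G$ on $[n]$, in which node $i$ has parent set $\Pi_i$, a distribution $P$ on $\{0,1\}^n$ is \emph{Markov with respect to $G$} if
\begin{equation}\label{eq:markov}
  P(x)=\prod_{i=1}^n p_i(x_i\mid x_{\Pi_i})
\end{equation}
for some distributions $p_i(\cdot\mid\pi)$ on $\{0,1\}$. If every node has at most $d$ parents, we call $G$ a degree-$d$ DAG and $P$ a degree-$d$ Bayes net. Such a net has at most $2^d n$ parameters, so it is useful to know whether a small $d$ fits the data.

In the \emph{degree testing} problem, we receive samples from an arbitrary distribution $P$ on $\{0,1\}^n$. With probability at least $2/3$, we must accept if $P$ is a degree-$d$ Bayes net, and reject if $P$ is at distance at least $\eps$ from every such net. The distance is either total variation (TV) or Hellinger. We give a new proof of the following theorem of Arora, Bhattacharyya, Canonne and Yang~\cite{ABCY23}.

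\begin{theorem}[Main Theorem, Informal; see Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}]\label{thm:informal}
For $d\le n/2$, degree testing on $\{0,1\}^n$ has sample complexity $\tilde\Theta(2^{n/2}/\eps^2)$.
\end{theorem}

The range stated in~\cite{ABCY23} is $d<n/2-\Omega(\log n)$. As usual, the lower bound is for large $n$ and for $\eps$ below an absolute constant.

The original proof quotes an identity tester and the lower bound from earlier papers, and its effort goes into learning a Bayes net in $\chi^2$ divergence. This takes a high-probability analysis of an add-$K$ estimator, a procedure for identifying an effective support, a recurrence for the divergence restricted to that support, and a mass-shifting step for Hellinger distance. None of these is needed here. Our proof has two parts.

(1)~A \emph{filtered learning} lemma (Lemma~\ref{lem:filter}), proved in half a page, replaces all four steps. It is a computation of two expectations, and uses no thresholds, concentration inequalities or case distinctions. It also saves a factor of $nd\log n$ in the learning term of the sample complexity. Given the two results quoted in~\cite{ABCY23}, the theorem follows from it in a few lines.

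(2)~We also include short proofs of those two results (Sections~\ref{sec:tolerant} and~\ref{sec:lower}). The whole argument therefore rests only on textbook facts.

\section{Related work}

The study of testing problems for Bayes nets was begun in~\cite{CDKS17} and~\cite{DP17}. The case $d=0$ of our problem is independence testing, treated in TV distance by~\cite{ADK15,DK16} and in Hellinger distance by~\cite[Lemma~3.2]{BCY22}. Closest to this paper is~\cite{ABCY23}, which to our knowledge contains the only earlier proof of the upper bound for general $d$. We keep its outline: the testing-by-learning method of~\cite{ADK15}, the $\chi^2$-tolerant Hellinger tester of~\cite{DKW18}, and a union bound over graphs. The insight that one should give up on rare parent configurations is also from~\cite{ABCY23}, and our filter is a smooth way of doing so. That paper takes its lower bound from~\cite[Corollary~B.2]{BCY22}. We derive it from Paninski's hard instances for uniformity testing~\cite{Pan08}.

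On the learning side, Fact~\ref{fact:binomial} is classical~\cite{CS72}. It underlies the expected $\chi^2$ risk of the add-one estimator~\cite{KOPS15} and the learner for product distributions in~\cite{ADK15}. Svetlichnyy~\cite{Sve26} recently used inverse moments of add-one estimates to avoid logarithmic losses in testing the independence of two variables. Louati~\cite{Lou25} sharpened the high-probability bound of~\cite{ABCY23} for unstructured distributions, which is the first of the four steps above.

Passing samples through a random map before testing them is a familiar device~\cite{DK16,Gol16}. The ratio $Q(x)/w(x)$ below is the maximum likelihood estimate of $P(x)$ after $x$ is appended to the sample, a quantity also used in density estimation~\cite{MG22}. Our contribution is the choice of filter and its analysis.

\section{Overview}

Fix the graph $G$. With $O(2^{n/2}/\eps^2)$ samples, one can tell whether an unknown distribution is close to a known $Q$ in $\chi^2$ divergence or far from it in Hellinger distance. It would therefore suffice to learn a Bayes net $Q$ on $G$ that is $\chi^2$-close to $P$ whenever $P$ is Markov with respect to $G$. The obstacle, identified in~\cite{ABCY23}, is that errors multiply. Suppose that $X_1$ is the parent of all other nodes, and that the value $X_1=1$ is too rare to be observed. Given this value, the add-one estimator $Q$ treats each child as a fair coin. If the children are in fact determined, they contribute a factor $2^{n-1}$ to $P(x)/Q(x)$.

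The size of this effect can be read off the data. If the parent configuration of a node was seen $A$ times, the node contributes to $P(x)/Q(x)$ a factor whose mean is at most $(A+2)/(A+1)$. We cancel these factors by keeping a fresh sample $x$ only with probability $w(x)$, the product of their reciprocals, and otherwise replacing it by a draw from $Q$. In the example, the children contribute $2^{-(n-1)}$ to $w(x)$, as required. A typical sample has only frequently seen parent configurations, so it is rarely replaced. This holds for \emph{every} $P$, which is why the filter cannot make a far distribution look close.

\medskip
\noindent\textbf{Preliminaries.} The notation $\tilde\Theta$ hides factors polylogarithmic in its argument. We write
\begin{gather*}
  \dtv(P,Q)=\frac12\sum_x|P(x)-Q(x)|,\qquad
  d_H^2(P,Q)=\frac12\sum_x\Bigl(\sqrt{P(x)}-\sqrt{Q(x)}\Bigr)^2,\\
  \dchi(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}=\Var_{x\sim Q}\left[\frac{P(x)}{Q(x)}\right],
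\end{gather*}
and use $\dchi$ only when $Q$ has full support. Recall that $d_H$ is a metric, that $d_H^2\le\dtv\le\sqrt2\,d_H$, and that $4\dtv^2\le\dchi$. We write $d_H(P,G)$ for the distance from $P$ to the (closed) set of distributions that are Markov with respect to $G$. The marginal of $P$ on $S\subseteq[n]$ is $P_S$.

\section{Learning in $\chi^2$}\label{sec:learning}

\subsection{A filtered learning algorithm for Bayes nets}

\begin{algo}[Add-one estimator and filter]\label{alg:learn}
The input is a degree-$d$ DAG $G$ and $m$ independent samples from $P$.
\begin{enumerate}
\item For $x\in\{0,1\}^n$ and $i\in[n]$, let $A_i(x)$ count the samples that agree with $x$ on $\Pi_i$, and let $B_i(x)$ count those that agree with $x$ on $\Pi_i\cup\{i\}$. Set
\[
  Q(x)=\prod_{i=1}^n\frac{B_i(x)+1}{A_i(x)+2},
  \qquad
  w(x)=\prod_{i=1}^n\frac{A_i(x)+1}{A_i(x)+2}.
\]
\item Return $Q$ and the following \emph{filter}: on input $x$, output $x$ with probability $w(x)$, and otherwise output an independent draw from $Q$.
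\end{enumerate}
\end{algo}

The $i$th factor of $Q$ is positive, depends only on $x_i$ and $x_{\Pi_i}$, and sums to $1$ over $x_i$. So $Q$ is a distribution of full support that is Markov with respect to $G$. Given $Q$ and $w$, the filter turns each fresh sample from $P$ into a sample from
\begin{equation}\label{eq:R}
  R(x)=w(x)P(x)+\beta\,Q(x),
  \qquad\text{where}\quad
  \beta=\sum_x P(x)\bigl(1-w(x)\bigr)
\end{equation}
is the probability of a replacement.

\begin{lemma}\label{lem:filter}
With expectations taken over the $m$ samples of Algorithm~\ref{alg:learn}:
\begin{enumerate}
\item[(a)] for every $P$, we have $\E\,\dtv(P,R)\le 2^d n/(m+1)$;
\item[(b)] if $P$ is Markov with respect to $G$, then $\E\,\dchi(R,Q)\le 2^{d+1}n/(m+1)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:filter}}

\begin{fact}\label{fact:binomial}
If $B\sim\Bin(a,p)$, where $a\ge0$ and $p\in[0,1]$, then
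\[
  \E\,\frac{(a+1)p}{B+1}
  =\sum_{b=0}^a\binom{a+1}{b+1}p^{b+1}(1-p)^{a-b}
  =1-(1-p)^{a+1}\le1 .
\]
\end{fact}

\begin{proof}[Proof of (a)]
The filter changes a sample from $P$ with probability at most $\beta$, so $\dtv(P,R)\le\beta$. Since $w(x)=\prod_i\bigl(1-\frac1{A_i(x)+2}\bigr)$, we have $1-w(x)\le\sum_i\frac1{A_i(x)+1}$. The count $A_i(x)$ depends on $x$ only through $\pi=x_{\Pi_i}$; written $A_i(\pi)$, it has law $\Bin(m,P_{\Pi_i}(\pi))$. By Fact~\ref{fact:binomial},
\begin{equation}\label{eq:beta}
  \E\,\beta\le\sum_{i=1}^n\ \sum_{\pi\in\{0,1\}^{\Pi_i}}\E\,\frac{P_{\Pi_i}(\pi)}{A_i(\pi)+1}
  \le\frac{2^d n}{m+1},
\end{equation}
which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Number the nodes so that parents precede children. Fix $x$, and abbreviate the factors in~\eqref{eq:markov} as $p_i=p_i(x_i\mid x_{\Pi_i})$. Then
\[
  \frac{w(x)P(x)}{Q(x)}=F_1\cdots F_n,
  \qquad\text{where}\quad F_i=\frac{(A_i(x)+1)\,p_i}{B_i(x)+1}.
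\]
Condition on the first $i-1$ coordinates of all $m$ samples. This determines $F_1,\dots,F_{i-1}$, and also which $A_i(x)$ samples agree with $x$ on $\Pi_i$. By~\eqref{eq:markov}, each of these samples independently has $i$th coordinate $x_i$ with probability $p_i$. So $B_i(x)$ has conditional law $\Bin(A_i(x),p_i)$, and $F_i$ has conditional mean at most $1$ by Fact~\ref{fact:binomial}. Hence $\E[F_1\cdots F_i]\le\E[F_1\cdots F_{i-1}]$ for each $i$, and
\begin{equation}\label{eq:key}
  \E\,\frac{w(x)P(x)}{Q(x)}\le1\qquad\text{for every }x.
\end{equation}
By~\eqref{eq:R}, the functions $R/Q$ and $wP/Q$ differ by the constant $\beta$, so they have the same variance under $Q$. The second has mean $1-\beta$ under $Q$. Using $w^2\le w$, we get
\[
  \dchi(R,Q)=\sum_x\frac{w(x)^2P(x)^2}{Q(x)}-(1-\beta)^2
  \le\sum_xP(x)\,\frac{w(x)P(x)}{Q(x)}-1+2\beta .
\]
By~\eqref{eq:key} the right side has expectation at most $2\,\E\,\beta$, and~\eqref{eq:beta} completes the proof.
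\end{proof}

\section{Testing maximum in-degree of Bayes nets}\label{sec:testing}

We use the following form of the tolerant identity tester of~\cite[Theorem~1]{DKW18}. A proof is in Section~\ref{sec:tolerant}.

\begin{lemma}\label{lem:tolerant}
Let $Q$ be a known distribution of full support on $k$ points, and let $\gamma\in(0,1]$. There is a test that takes $O(\sqrt k/\gamma)$ samples from an unknown distribution $R$ and, with probability at least $9/10$, accepts if $\dchi(R,Q)\le\gamma$ and rejects if $d_H(R,Q)\ge2\sqrt\gamma$.
\end{lemma}

\begin{algo}[Testing against a given DAG]\label{alg:test}
The input is a degree-$d$ DAG $G$, a parameter $\eps$, and sample access to $P$. Let $\gamma=\eps^2/9$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:learn} on $m=\lceil20\cdot2^dn/\gamma\rceil$ samples.
\item Run the test of Lemma~\ref{lem:tolerant} with $Q$ and $\gamma$, on fresh samples from $P$ passed independently through the filter. Return its answer.
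\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let $0\le d<n$ and $\eps\in(0,1]$, and let $P$ be an unknown distribution on $\{0,1\}^n$. For a given degree-$d$ DAG $G$, one can distinguish $d_H(P,G)=0$ from $d_H(P,G)\ge\eps$, with probability at least $4/5$, using
\[
  O\!\left(\frac{2^{n/2}+2^dn}{\eps^2}\right)
\]
samples. Moreover, one can distinguish the case that $P$ is a degree-$d$ Bayes net from the case that $d_H(P,G)\ge\eps$ for every degree-$d$ DAG $G$, with probability at least $2/3$, using
\[
  O\!\left(\frac{2^{n/2}+2^dn}{\eps^2}\cdot\log\bigl(3n^{dn}\bigr)\right)
\]
samples.
\end{theorem}

This implies the formal theorem in~\cite[Section~5]{ABCY23}, which has $2^dn^2d\log n$ in place of $2^dn$. (The $3$ in the logarithm matters only when $d=0$.)

\begin{proof}
Algorithm~\ref{alg:test} meets the first sample bound. Conditioned on Step~1, the test in Step~2 sees independent samples from $R$. It therefore suffices to show that, with probability at least $9/10$, the pair $(R,Q)$ falls in the appropriate case of Lemma~\ref{lem:tolerant}.
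\begin{itemize}
\item \emph{Soundness.} Suppose $d_H(P,G)\ge\eps$. As $Q$ is Markov with respect to $G$, we have $d_H(P,Q)\ge\eps=3\sqrt\gamma$. By Lemma~\ref{lem:filter}(a) and Markov's inequality, $d_H^2(P,R)\le\dtv(P,R)\le\gamma$ with probability at least $19/20$. The triangle inequality then gives $d_H(R,Q)\ge2\sqrt\gamma$.
\item \emph{Correctness.} Suppose $d_H(P,G)=0$. By Lemma~\ref{lem:filter}(b) and Markov's inequality, $\dchi(R,Q)\le\gamma$ with probability at least $9/10$.
\end{itemize}

For the second claim, each node has at most $\sum_{j\le d}\binom{n-1}{j}\le n^d$ possible parent sets, so there are at most $n^{dn}$ degree-$d$ DAGs. Draw $O(\log(3n^{dn}))$ independent batches of samples, to be shared by all graphs. For each $G$, run Algorithm~\ref{alg:test} on every batch and take a majority vote. By Hoeffding's inequality, this vote errs with probability at most $1/(3n^{dn})$ whenever $d_H(P,G)=0$ or $d_H(P,G)\ge\eps$. Accept if and only if some vote accepts. With probability at least $2/3$, a degree-$d$ Bayes net is accepted by the vote for its own graph. By a union bound, with probability at least $2/3$ a far distribution is rejected by every vote.
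\end{proof}

\subsection{Extending Theorem~\ref{thm:main} to TV distance}\label{sec:tv}

Since $\dtv\le\sqrt2\,d_H$, a Hellinger tester with parameter $\eps/\sqrt2$ is a TV tester with parameter $\eps$. Both bounds of Theorem~\ref{thm:main} therefore hold in TV distance. For $d\le n/2$ they are at most $\mathrm{poly}(n)\,2^{n/2}/\eps^2$, which is the upper bound of Theorem~\ref{thm:informal}.

\subsection{Proof of Lemma~\ref{lem:tolerant}}\label{sec:tolerant}

We use the statistic of~\cite{ADK15,DKW18} and their second-moment argument. In place of the separate test for light elements in~\cite{DKW18}, we put a floor under the denominators; a similar floor appears in~\cite{Sve26}.

Let $s=500\sqrt{2k}/\gamma$ and $D(x)=\max\{Q(x),\gamma/k\}$. Draw $\Poi(s)$ samples, so that the counts $N_x\sim\Poi(sR(x))$ are independent. Accept if and only if
\[
  Z=\sum_x\frac{(N_x-sQ(x))^2-N_x}{s^2D(x)}\le2\gamma .
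\]
Below, sums run over $x$, which we suppress. Put $\Delta=R-Q$ and $\mu=\sum\Delta^2/D$.

\smallskip
\emph{The quantity $\mu$ separates the two cases.} As $D\ge Q$, we have $\mu\le\dchi(R,Q)$, so $\mu\le\gamma$ in the first case. At a point where $\max\{R,Q\}\ge\gamma/k$ we have $(\sqrt R+\sqrt Q)^2\ge D$, and hence $(\sqrt R-\sqrt Q)^2\le\Delta^2/D$. At every other point, $(\sqrt R-\sqrt Q)^2\le\gamma/k$. Summing gives $2d_H^2(R,Q)\le\mu+\gamma$, so $\mu\ge7\gamma$ in the second case.

\smallskip
\emph{The statistic $Z$ estimates $\mu$.} If $N\sim\Poi(\lambda)$ and $Y=N-\lambda$, then $\E Y^2=\E Y^3=\lambda$ and $\E Y^4=\lambda+3\lambda^2$. Consequently, in the identity
\[
  (N-t)^2-N=(Y^2-Y-\lambda)+2(\lambda-t)Y+(\lambda-t)^2,
\]
the first two terms on the right are centered and uncorrelated, with variances $2\lambda^2$ and $4\lambda(\lambda-t)^2$. Thus $\E Z=\mu$ and, setting $\rho=s^{-1}\bigl(\sum R^2/D^2\bigr)^{1/2}$,
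\[
  \Var Z=2\rho^2+4\sum\frac{R}{sD}\cdot\frac{\Delta^2}{D}\le2\rho^2+4\rho\mu .
\]
From $R\le D+|\Delta|$ and $D\ge\gamma/k$ we get
\[
  \sum\frac{R^2}{D^2}\le2k+\frac{2k\mu}{\gamma}\le2k\Bigl(\frac{\mu+\gamma}{\gamma}\Bigr)^2 .
\]
So $\rho\le(\mu+\gamma)/500$ and $\Var Z\le6(\mu+\gamma)^2/500$. By Chebyshev's inequality, $|Z-\mu|<(\mu+\gamma)/2$ with probability at least $19/20$. On this event, $Z<2\gamma$ if $\mu\le\gamma$, and $Z>3\gamma$ if $\mu\ge7\gamma$.

Finally, to bound the number of samples, reject outright if the Poisson draw exceeds $20s$. By Markov's inequality this adds at most $1/20$ to the error probability. \qed

\subsection{A lower bound for degree testing}\label{sec:lower}

The instances and the indistinguishability bound below are Paninski's~\cite{Pan08}. We check that they are far from every degree-$d$ Bayes net by looking at a sink of its graph. By Section~\ref{sec:tv}, a lower bound in TV distance gives one in Hellinger distance, so this completes the proof of Theorem~\ref{thm:informal}.

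\begin{proposition}\label{prop:lower}
For $n\ge12$, $0\le d\le n-2$ and $0<\eps\le2^{-8}$, degree testing in TV distance requires $\Omega(2^{n/2}/\eps^2)$ samples.
\end{proposition}

\begin{proof}
Let $\alpha=2^8\eps$. Choose independent uniform signs $z_y$ for $y\in\{0,1\}^{n-1}$, and define
\[
  P_z(y,b)=2^{-n}\bigl(1+\alpha(-1)^bz_y\bigr),\qquad b\in\{0,1\}.
\]

\emph{Most $P_z$ are far.} For distinct $u,v\in[n]$, fixing all other coordinates partitions the cube into $2^{n-2}$ sets of four points, which we call \emph{$(u,v)$-squares}. A square is \emph{checkered} if $P_z>2^{-n}$ on one of its diagonals and $P_z<2^{-n}$ on the other. If $n\in\{u,v\}$, the squares are checkered independently with probability $1/2$. Otherwise, the $2^{n-3}$ squares with $x_n=0$ are checkered independently with probability $1/8$. By a Chernoff bound, every pair $u,v$ has at least $2^{n-7}$ checkered squares, except with probability at most $\binom n2\exp(-2^{n-9})\le1/30$. Suppose that this holds.

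Let $Q$ be any degree-$d$ Bayes net, and let $v$ be a sink of its graph. Since $d\le n-2$, some $u\ne v$ is not a parent of $v$. In the factorization of $Q$, the factor of $v$ does not involve $x_u$, and no other factor involves $x_v$. So the product of $Q$ over a diagonal of a $(u,v)$-square is the same for both diagonals. In particular, $Q$ cannot be above $2^{-n}$ on one diagonal and below it on the other. Each checkered $(u,v)$-square therefore contains a point where $|P_z-Q|\ge\alpha2^{-n}$, and
\[
  \dtv(P_z,Q)\ge\tfrac12\cdot2^{n-7}\cdot\alpha2^{-n}=\eps .
\]

\emph{They are hard to tell from uniform.} The uniform distribution $U$ is a degree-$0$ Bayes net. An $m$-sample tester thus accepts with probability at least $2/3$ under $U^{\otimes m}$, and at most $1/3+1/30$ under $M=\E_zP_z^{\otimes m}$. Hence $\dtv(M,U^{\otimes m})\ge0.3$, and $\dchi(M,U^{\otimes m})\ge0.36$. On the other hand, with $z'$ an independent copy of $z$,
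\[
  1+\dchi(M,U^{\otimes m})
  =\E_{z,z'}\Bigl(1+\alpha^22^{1-n}\sum_yz_yz'_y\Bigr)^m
  \le\cosh\bigl(m\alpha^22^{1-n}\bigr)^{2^{n-1}}
  \le\exp\bigl(m^2\alpha^42^{-n}\bigr),
\]
using $0\le1+t\le e^t$ for $t\ge-1$, and then $\cosh t\le e^{t^2/2}$. It follows that $m=\Omega(2^{n/2}/\alpha^2)=\Omega(2^{n/2}/\eps^2)$.
\end{proof}

\section{Conclusion and future directions}

Degree testing does not need high-probability learning in $\chi^2$ divergence or an estimate of the effective support. The add-one estimator suffices, once an $O(\eps^2)$ fraction of the test samples is redrawn from it.

For a given graph and $d\le n/2-\log_2n$, the bound $O(2^{n/2}/\eps^2)$ is optimal up to a constant, because the proof of Proposition~\ref{prop:lower} applies unchanged to a single graph. When the graph is unknown, our proof loses the same factor $dn\log n$ to the union bound as that of~\cite{ABCY23}. It would be interesting to remove this factor, perhaps with one filter that serves all graphs at once.

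\end{document}
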